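\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arcoth}{arcoth}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short derivation of the R\'enyi relative entropies of faithful quantum Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seshadreesan, Lami, and Wilde computed the Petz--R\'enyi, sandwiched R\'enyi, and max-relative entropies of two faithful Gaussian states of finitely many bosonic modes. For orders above one, their formulas assume a strict inequality between two covariance matrices. We give a short proof of all of these formulas under the same hypotheses. It rests on the observation that the inverse of a faithful Gaussian state is a positive Gaussian superposition of real exponentials of the quadratures. Orders below and above one, with arbitrary mean vectors, then reduce to the same Gaussian integral and the same block determinant, and no product formula for exponentials of quadratic Hamiltonians is needed. As an application, we show that at every finite order above one the strict inequality is also necessary for finiteness, and we determine when the max-relative entropy of two such states is finite.
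\end{abstract}

\maketitle

\section{Introduction}

The R\'enyi relative entropy of order $\alpha\in(0,1)\cup(1,\infty)$ compares two probability densities through the number $\frac{1}{\alpha-1}\ln\int p^{\alpha}q^{1-\alpha}$ \cite{R61}. For density operators $\rho$ and $\sigma$, the Petz version \cite{P86} and the sandwiched version \cite{MDSFT13,WWY14} replace the integral by the quasi-entropies
\begin{equation}
Q_{\alpha}(\rho\Vert\sigma)\equiv\Tr\{\rho^{\alpha/2}\sigma^{1-\alpha}\rho^{\alpha/2}\},\qquad
\widetilde{Q}_{\alpha}(\rho\Vert\sigma)\equiv\Tr\{(\rho^{1/2}\sigma^{(1-\alpha)/\alpha}\rho^{1/2})^{\alpha}\},
\end{equation}
respectively. These govern the error and strong converse exponents of quantum hypothesis testing. At $\alpha=\infty$ the sandwiched family ends in the max-relative entropy \cite{D09},
\begin{equation}
D_{\max}(\rho\Vert\sigma)\equiv\ln\Vert\rho^{1/2}\sigma^{-1}\rho^{1/2}\Vert_{\infty}.
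\end{equation}

For bosonic Gaussian states, one would like to read these quantities off from first and second moments. This was done for the fidelity, which corresponds to $\widetilde{Q}_{1/2}$, in Refs.~\onlinecite{PS00,MM12,BBP15}, and for $Q_{\alpha}$ with $\alpha<1$ in Refs.~\onlinecite{CMMAB08,PL08}. Seshadreesan, Lami, and Wilde \cite{SLW18} then treated all three quantities for faithful Gaussian states, assuming an inequality between covariance matrices when $\alpha>1$.

Their proof starts from the Balian--Br\'ezin product formula \cite{BB69} for exponentials of complex quadratic Hamiltonians. It converts the resulting matrix products into covariance matrices by Cayley transforms, and it handles the mean vectors by a separate calculus of complex displacements. To reach $\alpha>1$, where an unbounded negative power of $\sigma$ appears, it repeats both calculations with one Hamiltonian negated. The recent review in Ref.~\onlinecite{RRBLT26} points to a method of the same kind, the Baker--Campbell--Hausdorff ``golden rule'' of Lami, Das, and Wilde \cite{LDW18}. For positive powers there are other tools: characteristic functions \cite{PS00,MM12,LDW18}, generating functions, with which Parthasarathy computed $\widetilde{Q}_{\alpha}$ for $\alpha<1$ in a different parametrization \cite{P21}, and Gaussian integral kernels, used recently to prove a Gaussian Uhlmann theorem \cite{Falco}.

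Here we show that characteristic functions handle negative powers just as easily. The Weyl expansion of a faithful $n$-mode Gaussian state with zero mean and covariance matrix $V$ has a companion for the inverse:
\[
\sigma=\int\!\frac{du}{(2\pi)^{n}}\,e^{-\frac14u^{T}Vu}\,e^{iu^{T}\hat{x}},\qquad
\sigma^{-1}=\det\!\Big(\frac{V+i\Omega}{2}\Big)\int\!\frac{du}{(2\pi)^{n}}\,e^{-\frac14u^{T}Vu}\,e^{u^{T}\hat{x}}.
\]
The second identity is a representation of Hubbard--Stratonovich type \cite{H59}, and its proof comes down to a geometric series. Its integrand is positive, so Tonelli's theorem settles the questions of domain and convergence. After either identity is placed between two factors of $\rho^{1/2}$, one Gaussian integral gives the covariance matrix, the normalization, and the dependence on the means together (Proposition~\ref{prop:main}). For faithful Gaussian states, we obtain the following:

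\begin{enumerate}
\item Theorem~\ref{thm:petz} is the formula for $Q_{\alpha}$ (Theorems 18 and 19 of Ref.~\onlinecite{SLW18}).
\item Theorem~\ref{thm:sand} is the formula for $\widetilde{Q}_{\alpha}$ (Theorems 21 and 22 there).
\item Theorem~\ref{thm:max} is the formula for $D_{\max}$ (Theorem 24 there).
\end{enumerate}

\noindent Each is a substitution into Proposition~\ref{prop:main}, and each assumes the same covariance inequality as the original.

Several ingredients are known, and we prove them again to keep the argument complete. Lemma~\ref{lem:power} is in Refs.~\onlinecite{PL08,SLW18}, and the matrix identity \eqref{eq:KVK} is from Ref.~\onlinecite{LDW18}. For imaginary $z$, Lemma~\ref{lem:two} is the characteristic function of the canonical Gaussian purification \cite{HW01,LDW18}. The use of characteristic functions to compute $\rho^{1/2}\sigma\rho^{1/2}$ goes back to Paraoanu and Scutaru \cite{PS00}. What we add is the positive representation of the inverse in Lemma~\ref{lem:inverse}, for which we know no earlier source, and the uniform proof that it permits.

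Section~\ref{sec:prelim} lists the textbook facts that we use, and Section~\ref{sec:comp} contains the computation. Sections~\ref{sec:petz}--\ref{sec:max} read off the three theorems. Section~\ref{sec:app}, which is not needed for them, answers the finiteness questions left open in Ref.~\onlinecite{SLW18}. Section~\ref{sec:conc} concludes.

\section{Preliminaries on quantum Gaussian states}
\label{sec:prelim}

Our normalizations are those of Ref.~\onlinecite{SLW18}. The quadratures $\hat{x}=(\hat{q}_{1},\ldots,\hat{q}_{n},\hat{p}_{1},\ldots,\hat{p}_{n})^{T}$ obey $[\hat{x}_{j},\hat{x}_{k}]=i\Omega_{jk}$, with $\Omega=\left[\begin{smallmatrix}0&I_{n}\\-I_{n}&0\end{smallmatrix}\right]$. A state $\rho$ is Gaussian, with real mean vector $s_{\rho}$ and real symmetric covariance matrix $V_{\rho}$, if its characteristic function is
\begin{equation}
\Tr\{\rho\,e^{iu^{T}\hat{x}}\}=\exp\big[-\tfrac14u^{T}V_{\rho}u+iu^{T}s_{\rho}\big],\qquad u\in\mathbb{R}^{2n}.
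\end{equation}
Each observable $u^{T}\hat{x}$ is then normally distributed, and so
\begin{equation}
\Tr\{\rho\,e^{u^{T}\hat{x}}\}=\exp\big[\tfrac14u^{T}V_{\rho}u+u^{T}s_{\rho}\big].
\label{eq:mgf}
\end{equation}
We write $Z_{\rho}\equiv\sqrt{\det([V_{\rho}+i\Omega]/2)}$ and, for a pair of states, $\delta s\equiv s_{\rho}-s_{\sigma}$.

We take three standard facts as given \cite{S17}.

\emph{Weyl expansion.} A trace-class operator is determined by its characteristic function. For a Gaussian state, the inversion formula is the weakly convergent integral
\begin{equation}
\sigma=\int_{\mathbb{R}^{2n}}\frac{du}{(2\pi)^{n}}\,e^{-\frac14u^{T}V_{\sigma}u}\,e^{iu^{T}(\hat{x}-s_{\sigma})}.
\label{eq:weyl}
\end{equation}

\emph{Williamson normal form.} For every Gaussian state $\rho$, there are a unitary $U$ and a real symplectic matrix $S$ (so that $S\Omega S^{T}=S^{T}\Omega S=\Omega$ and $\det S=1$) with
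\begin{equation}
\rho=U\theta_{\lambda}U^{\dag},\qquad U^{\dag}(\hat{x}-s_{\rho})U=S\hat{x},\qquad V_{\rho}=SDS^{T}.
\label{eq:normal}
\end{equation}
Here $\theta_{\lambda}=\prod_{j}(1-\lambda_{j})\lambda_{j}^{\hat{N}_{j}}$ is a thermal state, with $\lambda_{j}\in[0,1)$ and $\hat{N}_{j}$ the number operators. It has zero mean and covariance matrix $D=\operatorname{diag}(\nu_{1},\ldots,\nu_{n},\nu_{1},\ldots,\nu_{n})$, where $\nu_{j}=(1+\lambda_{j})/(1-\lambda_{j})$ are the symplectic eigenvalues of $V_{\rho}$. Since $V_{\rho}+i\Omega=S(D+i\Omega)S^{T}$,
\begin{equation}
Z_{\rho}^{2}=\prod_{j}\frac{\nu_{j}^{2}-1}{4}=\prod_{j}\frac{\lambda_{j}}{(1-\lambda_{j})^{2}}.
\label{eq:Z}
\end{equation}
In particular, $\rho$ is faithful (has trivial kernel) exactly when $Z_{\rho}>0$.

\emph{Two-mode squeezed vacuum.} The vector $|\Psi_{\lambda}\rangle=\sqrt{1-\lambda}\sum_{k\geq0}\lambda^{k/2}|k\rangle|k\rangle$ is Gaussian with zero mean. With $\nu=(1+\lambda)/(1-\lambda)$, each mode has covariance matrix $\nu I_{2}$, and the block of covariances between the modes is $\sqrt{\nu^{2}-1}\,\operatorname{diag}(1,-1)$.

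Unbounded operators enter only through their expectation values. If $A\geq0$ is self-adjoint with spectral measure $P$, then $\Tr\{\omega A\}$ means $\int a\Tr\{\omega P(da)\}\in[0,\infty]$, and likewise for $\langle\psi|A|\psi\rangle$. For bounded $B\geq0$, the expression $BAB$ denotes the form $\psi\mapsto\langle B\psi|A|B\psi\rangle$. If this form is bounded, we identify it with the operator that it defines. Otherwise its norm and the traces of its powers are $+\infty$. Measurability in the integrals below holds because $h(u^{T}\hat{x})$ is strongly continuous in $u$ for bounded continuous $h$, and the exponential is an increasing limit of such functions.

\section{Computations with quantum Gaussian states}
\label{sec:comp}

Throughout this section, $\rho$ and $\sigma$ are faithful $n$-mode Gaussian states.

\subsection{Powers of quantum Gaussian states}

It is convenient to rescale the states. By \eqref{eq:normal} and \eqref{eq:Z},
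\begin{equation}
G_{\rho}\equiv Z_{\rho}\,\rho=U\Big(\prod_{j}\lambda_{j}^{\hat{N}_{j}+1/2}\Big)U^{\dag}.
\label{eq:G}
\end{equation}
We also have $V_{\rho}i\Omega=S(Di\Omega)S^{-1}$, where $i\Omega$ squares to $I$ and commutes with $D$. Hence
\begin{equation}
g(V_{\rho}i\Omega)=Sg(D)S^{-1}\ \text{ for even }g,\qquad
g(V_{\rho}i\Omega)\,i\Omega=Sg(D)S^{T}\ \text{ for odd }g.
\label{eq:fun}
\end{equation}

\begin{lemma}
\label{lem:power}
For $t>0$, we have $G_{\rho}^{t}=G_{\rho(t)}$, where $\rho(t)$ is the faithful Gaussian state with mean vector $s_{\rho}$ and covariance matrix
\begin{equation}
V_{\rho(t)}=g_{t}(V_{\rho}i\Omega)\,i\Omega,\qquad
g_{t}(y)\equiv\frac{(1+1/y)^{t}+(1-1/y)^{t}}{(1+1/y)^{t}-(1-1/y)^{t}}\quad(|y|>1).
\label{eq:Vt}
\end{equation}
\end{lemma}

\begin{proof}
Raising \eqref{eq:G} to the power $t$ keeps $U$ and replaces $\lambda_{j}$ by $\lambda_{j}^{t}$. It therefore replaces $\nu_{j}$ by $(1+\lambda_{j}^{t})/(1-\lambda_{j}^{t})=g_{t}(\nu_{j})$. Now apply \eqref{eq:fun} to the odd function $g_{t}$.
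\end{proof}

\subsection{Inverses of quantum Gaussian states}

\begin{lemma}
\label{lem:inverse}
For every state $\omega$, Gaussian or not, the following holds in $[0,\infty]$:
\begin{equation}
\Tr\{\omega\sigma^{-1}\}=Z_{\sigma}^{2}\int_{\mathbb{R}^{2n}}\frac{du}{(2\pi)^{n}}\,e^{-\frac14u^{T}V_{\sigma}u}\,\Tr\{\omega\,e^{u^{T}(\hat{x}-s_{\sigma})}\}.
\label{eq:inverse}
\end{equation}
\end{lemma}

\begin{proof}
By the normal form of $\sigma$ and the change of variables $u\mapsto S^{T}u$, we may assume that $\sigma=\theta_{\lambda}$, $s_{\sigma}=0$, and $V_{\sigma}=D$. Call the right-hand side $F(\omega)$. Conjugating $\omega$ by a phase shift $\exp(i\sum_{j}\phi_{j}\hat{N}_{j})$ amounts to rotating each pair $(u_{j},u_{n+j})$. This preserves $u^{T}Du$, and hence $F(\omega)$. Averaging over the phases removes the off-diagonal entries of $\omega$ in the number basis, and $F$ commutes with mixtures by Tonelli's theorem. Thus
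\begin{equation}
F(\omega)=\sum_{k\in\mathbb{N}_{0}^{n}}\langle k|\omega|k\rangle F_{k},\qquad F_{k}\equiv F(|k\rangle\langle k|).
\end{equation}
To find the numbers $F_{k}$, take $\omega=\theta_{r}$ with $0<r_{j}<\lambda_{j}$, and let $\mu_{j}=(1+r_{j})/(1-r_{j})$. By \eqref{eq:mgf} and \eqref{eq:Z},
\begin{equation}
\sum_{k}F_{k}\prod_{j}(1-r_{j})r_{j}^{k_{j}}
=F(\theta_{r})=Z_{\sigma}^{2}\prod_{j}\frac{2}{\nu_{j}-\mu_{j}}
=\prod_{j}\frac{1-r_{j}}{(1-\lambda_{j})(1-r_{j}/\lambda_{j})}.
\end{equation}
Cancel $\prod_{j}(1-r_{j})$, expand the geometric series, and compare coefficients. This gives $F_{k}=\prod_{j}(1-\lambda_{j})^{-1}\lambda_{j}^{-k_{j}}$, which is the eigenvalue of $\sigma^{-1}$ on $|k\rangle$.
\end{proof}

\subsection{Compositions of quantum Gaussian states}

By \eqref{eq:fun}, the matrix
\begin{equation}
K_{\rho}\equiv\sqrt{I+(V_{\rho}\Omega)^{-2}}\;V_{\rho}=S\sqrt{D^{2}-I}\;S^{T}
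\label{eq:K}
\end{equation}
is real, symmetric, and invertible. Transposing shows that it also equals $V_{\rho}\sqrt{I+(\Omega V_{\rho})^{-2}}$. From $V_{\rho}\pm i\Omega=S(D\pm i\Omega)S^{T}$ and $(D+i\Omega)(D-i\Omega)=D^{2}-I$, we get
\begin{equation}
K_{\rho}(V_{\rho}+i\Omega)^{-1}K_{\rho}=V_{\rho}-i\Omega.
\label{eq:KVK}
\end{equation}

\begin{lemma}
\label{lem:two}
Suppose that $s_{\rho}=0$. For $u,v\in\mathbb{R}^{2n}$ and $z\in\mathbb{C}$, the operator $\rho^{1/2}e^{zu^{T}\hat{x}}\rho^{1/2}$, defined through the spectral measure of $u^{T}\hat{x}$, is trace class, and
\begin{equation}
\Tr\{\rho^{1/2}e^{zu^{T}\hat{x}}\rho^{1/2}e^{iv^{T}\hat{x}}\}
=\exp\big[\tfrac{z^{2}}{4}u^{T}V_{\rho}u+\tfrac{iz}{2}u^{T}K_{\rho}v-\tfrac14v^{T}V_{\rho}v\big].
\label{eq:two}
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the spectral measure of $u^{T}\hat{x}$. The trace norm of $\rho^{1/2}P(E)\rho^{1/2}$ is $\Tr\{\rho P(E)\}$, the probability of the set $E$ under a normal law. Hence $\int e^{za}\rho^{1/2}P(da)\rho^{1/2}$ converges in trace norm and is entire in $z$. It therefore suffices to prove \eqref{eq:two} for imaginary $z$, and, after rescaling $u$, for $z=i$.

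By \eqref{eq:normal} and \eqref{eq:K}, we may assume that $\rho$ is thermal. Both sides then factor over the modes. For one mode, $\Tr\{\theta_{\lambda}^{1/2}A\theta_{\lambda}^{1/2}B\}=\langle\Psi_{\lambda}|A\otimes B^{T}|\Psi_{\lambda}\rangle$ for bounded $A$ and $B$, where the transpose is taken in the number basis and sends $(\hat{q},\hat{p})$ to $(\hat{q},-\hat{p})$. So the left-hand side is the characteristic function of $\Psi_{\lambda}$ at $(u_{1},u_{2};v_{1},-v_{2})$. This is $\exp[-\frac{\nu}{4}u^{T}u-\frac12\sqrt{\nu^{2}-1}\,u^{T}v-\frac{\nu}{4}v^{T}v]$, as required.
\end{proof}

\begin{proposition}
\label{prop:main}
Let $\varepsilon\in\{1,-1\}$, and suppose that $\Delta\equiv V_{\sigma}+\varepsilon V_{\rho}>0$, which is automatic for $\varepsilon=1$. Then
\begin{equation}
G_{\rho}^{1/2}G_{\sigma}^{\varepsilon}G_{\rho}^{1/2}=\exp\big[-\varepsilon\,\delta s^{T}\Delta^{-1}\delta s\big]\,G_{\xi},
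\label{eq:main}
\end{equation}
where $\xi$ is a faithful Gaussian state with
\begin{equation}
V_{\xi}=V_{\rho}-\varepsilon K_{\rho}\Delta^{-1}K_{\rho},\qquad
Z_{\xi}=\frac{Z_{\rho}Z_{\sigma}}{\sqrt{\det(\Delta/2)}}.
\label{eq:xi}
\end{equation}
\end{proposition}

\begin{proof}
Displace both states so that $s_{\rho}=0$ and $s_{\sigma}=-\delta s$. Put $z=i$ if $\varepsilon=1$ and $z=1$ if $\varepsilon=-1$, so that $z^{2}=-\varepsilon$. Let $T$ denote the left-hand side of \eqref{eq:main}. Evaluating \eqref{eq:weyl} or \eqref{eq:inverse} on the vectors $\rho^{1/2}\psi$ gives, in both cases, the identity of forms
\begin{equation}
T=Z_{\rho}Z_{\sigma}\int\!\frac{du}{(2\pi)^{n}}\,e^{-\frac14u^{T}V_{\sigma}u+zu^{T}\delta s}\;\rho^{1/2}e^{zu^{T}\hat{x}}\rho^{1/2}.
\label{eq:T}
\end{equation}
The trace norm of the integrand is at most $e^{-\frac14u^{T}V_{\sigma}u}$ if $\varepsilon=1$. By \eqref{eq:mgf}, it equals $e^{-\frac14u^{T}\Delta u+u^{T}\delta s}$ if $\varepsilon=-1$. So the integral converges in trace norm, and $T$ is a positive trace-class operator.

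We compute its characteristic function using Lemma~\ref{lem:two} and the Gaussian integral
\[
\int\!\frac{du}{(2\pi)^{n}}\,e^{-\frac14u^{T}\Delta u+u^{T}b}=\frac{e^{b^{T}\Delta^{-1}b}}{\sqrt{\det(\Delta/2)}},\qquad b=z\big(\delta s+\tfrac{i}{2}K_{\rho}v\big).
\]
With $V_{\xi}$ as in \eqref{eq:xi}, the result is
\begin{align}
\Tr\{Te^{iv^{T}\hat{x}}\}
&=\frac{Z_{\rho}Z_{\sigma}}{\sqrt{\det(\Delta/2)}}\exp\big[b^{T}\Delta^{-1}b-\tfrac14v^{T}V_{\rho}v\big]\nonumber\\
&=\frac{Z_{\rho}Z_{\sigma}\,e^{-\varepsilon\,\delta s^{T}\Delta^{-1}\delta s}}{\sqrt{\det(\Delta/2)}}
\exp\big[-\tfrac14v^{T}V_{\xi}v-i\varepsilon\,v^{T}K_{\rho}\Delta^{-1}\delta s\big].
\end{align}
The prefactor in the last line is thus $\Tr\{T\}$, and $\xi\equiv T/\Tr\{T\}$ is a Gaussian state with covariance matrix $V_{\xi}$.

It remains to prove the formula for $Z_{\xi}$, which then gives both \eqref{eq:main} and the faithfulness of $\xi$. Taking the Schur complement of each diagonal block in turn, and using \eqref{eq:KVK} for the second equality, we have
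\begin{equation}
\det(\varepsilon\Delta)\det(V_{\xi}+i\Omega)
=\det\begin{bmatrix}V_{\rho}+i\Omega&K_{\rho}\\K_{\rho}&V_{\rho}+\varepsilon V_{\sigma}\end{bmatrix}
=\det(V_{\rho}+i\Omega)\det(\varepsilon V_{\sigma}+i\Omega).
\end{equation}
The sign $\varepsilon$ can be dropped from the two outer expressions, because the dimension $2n$ is even and $-V_{\sigma}+i\Omega=-(V_{\sigma}+i\Omega)^{T}$. Hence $\det(\Delta/2)Z_{\xi}^{2}=Z_{\rho}^{2}Z_{\sigma}^{2}$.
\end{proof}

\section{Petz--R\'enyi relative entropy}
\label{sec:petz}

In this section and the next, $\alpha\in(0,1)\cup(1,\infty)$ and $\varepsilon=\sgn(1-\alpha)$. Covariance matrices of powers are given by \eqref{eq:Vt}.

\begin{theorem}
\label{thm:petz}
Let $\rho$ and $\sigma$ be faithful Gaussian states. If $\alpha>1$, assume that $V_{\sigma(\alpha-1)}>V_{\rho(\alpha)}$. Then, with $\Delta=V_{\sigma(|1-\alpha|)}+\varepsilon V_{\rho(\alpha)}$,
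\begin{equation}
Q_{\alpha}(\rho\Vert\sigma)=\frac{Z_{\rho(\alpha)}Z_{\sigma(|1-\alpha|)}}{Z_{\rho}^{\alpha}Z_{\sigma}^{1-\alpha}\sqrt{\det(\Delta/2)}}\,
\exp\big[-\varepsilon\,\delta s^{T}\Delta^{-1}\delta s\big].
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:power},
\begin{equation}
Z_{\rho}^{\alpha}Z_{\sigma}^{1-\alpha}\;\rho^{\alpha/2}\sigma^{1-\alpha}\rho^{\alpha/2}=G_{\rho(\alpha)}^{1/2}\,G_{\sigma(|1-\alpha|)}^{\varepsilon}\,G_{\rho(\alpha)}^{1/2}.
\label{eq:petz-op}
\end{equation}
Apply Proposition~\ref{prop:main} and take the trace, using $\Tr\{G_{\xi}\}=Z_{\xi}$.
\end{proof}

\section{Sandwiched R\'enyi relative entropy}
\label{sec:sand}

\begin{theorem}
\label{thm:sand}
Let $\rho$ and $\sigma$ be faithful Gaussian states, and let $\beta=|1-\alpha|/\alpha$. If $\alpha>1$, assume that $V_{\sigma(\beta)}>V_{\rho}$. Then, with $\Delta=V_{\sigma(\beta)}+\varepsilon V_{\rho}$,
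\begin{equation}
\widetilde{Q}_{\alpha}(\rho\Vert\sigma)=\frac{\sqrt{\det([V_{\xi(\alpha)}+i\Omega]/2)}}{Z_{\rho}^{\alpha}Z_{\sigma}^{1-\alpha}}\,
\exp\big[-\varepsilon\alpha\,\delta s^{T}\Delta^{-1}\delta s\big],
\end{equation}
where $V_{\xi(\alpha)}=g_{\alpha}(V_{\xi}i\Omega)\,i\Omega$ and
\begin{equation}
V_{\xi}=V_{\rho}-\varepsilon\sqrt{I+(V_{\rho}\Omega)^{-2}}\;V_{\rho}\,\Delta^{-1}\,V_{\rho}\sqrt{I+(\Omega V_{\rho})^{-2}}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:power},
\begin{equation}
Z_{\rho}Z_{\sigma}^{(1-\alpha)/\alpha}\;\rho^{1/2}\sigma^{(1-\alpha)/\alpha}\rho^{1/2}=G_{\rho}^{1/2}\,G_{\sigma(\beta)}^{\varepsilon}\,G_{\rho}^{1/2}.
\label{eq:sand-op}
\end{equation}
By Proposition~\ref{prop:main}, this equals $e^{-\varepsilon\,\delta s^{T}\Delta^{-1}\delta s}G_{\xi}$. Raise it to the power $\alpha$ and take the trace, using $\Tr\{G_{\xi}^{\alpha}\}=\Tr\{G_{\xi(\alpha)}\}=Z_{\xi(\alpha)}$.
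\end{proof}

\section{Max-relative entropy}
\label{sec:max}

\begin{theorem}
\label{thm:max}
Let $\rho$ and $\sigma$ be faithful Gaussian states with $V_{\sigma}>V_{\rho}$. Let $\nu_{1}^{\prime},\ldots,\nu_{n}^{\prime}$ be the symplectic eigenvalues of $V^{\prime}=V_{\rho}+K_{\rho}(V_{\sigma}-V_{\rho})^{-1}K_{\rho}$, with $K_{\rho}$ as in \eqref{eq:K}. Then
\begin{equation}
D_{\max}(\rho\Vert\sigma)=\ln\frac{Z_{\sigma}}{Z_{\rho}}-\sum_{j=1}^{n}\arcoth(\nu_{j}^{\prime})+\delta s^{T}(V_{\sigma}-V_{\rho})^{-1}\delta s.
\end{equation}
The sum over $j$ also equals $\frac12\Tr\{\arcoth(\sqrt{-V^{\prime}\Omega V^{\prime}\Omega})\}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:main} with $\varepsilon=-1$ gives
\begin{equation}
\rho^{1/2}\sigma^{-1}\rho^{1/2}=\frac{Z_{\sigma}}{Z_{\rho}}\,e^{\delta s^{T}(V_{\sigma}-V_{\rho})^{-1}\delta s}\,G_{\xi},\qquad V_{\xi}=V^{\prime}.
\end{equation}
By \eqref{eq:G}, $\ln\Vert G_{\xi}\Vert_{\infty}=\frac12\sum_{j}\ln\frac{\nu_{j}^{\prime}-1}{\nu_{j}^{\prime}+1}=-\sum_{j}\arcoth(\nu_{j}^{\prime})$. The last assertion follows from \eqref{eq:fun}, applied to $V^{\prime}$ and the even function $y\mapsto\arcoth(\sqrt{y^{2}})$.
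\end{proof}

\section{Application: conditions for finiteness}
\label{sec:app}

Ref.~\onlinecite{SLW18} asks whether the covariance inequalities in these theorems are necessary for finiteness, and it proves that $D_{\max}(\rho\Vert\sigma)<\infty$ implies $V_{\sigma}\geq V_{\rho}$. Androulakis and John determined when $Q_{\alpha}$ is finite for faithful displaced thermal states \cite{AJ23}. The positivity of the integrand in \eqref{eq:T} gives the answer for all faithful Gaussian states.

\begin{proposition}
Let $\rho$ and $\sigma$ be faithful Gaussian states, and let $\alpha\in(1,\infty)$. Then:
\begin{enumerate}
\item $Q_{\alpha}(\rho\Vert\sigma)<\infty$ if and only if $V_{\sigma(\alpha-1)}>V_{\rho(\alpha)}$.
\item $\widetilde{Q}_{\alpha}(\rho\Vert\sigma)<\infty$ if and only if $V_{\sigma((\alpha-1)/\alpha)}>V_{\rho}$.
\item $D_{\max}(\rho\Vert\sigma)<\infty$ if and only if $V_{\sigma}\geq V_{\rho}$ and $\delta s$ lies in the range of $V_{\sigma}-V_{\rho}$.
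\end{enumerate}
\end{proposition}

\begin{proof}
Take $s_{\rho}=0$, and put $T=G_{\rho}^{1/2}G_{\sigma}^{-1}G_{\rho}^{1/2}$ and $\Delta=V_{\sigma}-V_{\rho}$, with no assumption on $\Delta$. Let $W_{u}$ be the displacement operator that shifts mean vectors by $K_{\rho}u/2$. Lemma~\ref{lem:two} with $z=1$ says that $\rho^{1/2}e^{u^{T}\hat{x}}\rho^{1/2}=e^{\frac14u^{T}V_{\rho}u}\,W_{u}\rho W_{u}^{\dag}$. The identity of forms \eqref{eq:T} did not use $\Delta>0$. So for every unit vector $\psi$,
\begin{equation}
\langle\psi|T|\psi\rangle=\frac{Z_{\sigma}}{Z_{\rho}}\int f(u)\,p_{\psi}(u)\,du,
\end{equation}
where
\[
f(u)=e^{-\frac14u^{T}\Delta u+u^{T}\delta s},\qquad
p_{\psi}(u)=\frac{Z_{\rho}^{2}}{(2\pi)^{n}}\langle\psi|W_{u}\rho W_{u}^{\dag}|\psi\rangle.
\]
The case $\sigma=\rho$, in which $T=I$ and $f=1$, shows that $p_{\psi}$ is a probability density. If $\Delta\geq0$ and $\delta s$ lies in the range of $\Delta$, then $f$ is bounded, and hence so is $T$.

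For the converses, fix $\psi$ and a nonzero $w\in\mathbb{R}^{2n}$, and let $\psi_{t}=W_{tw}\psi$. Then
\begin{equation}
\langle\psi_{t}|T|\psi_{t}\rangle=\frac{Z_{\sigma}}{Z_{\rho}}\int f(u+tw)\,p_{\psi}(u)\,du.
\label{eq:shift}
\end{equation}
If the condition in part 3 fails, we can choose $w$ so that either $w^{T}\Delta w<0$, or $\Delta w=0$ and $w^{T}\delta s>0$. In both cases $f(u+tw)\to\infty$ for every $u$ as $t\to+\infty$, and $T$ is unbounded by Fatou's lemma. This proves part 3.

Next suppose that $T$ is compact. By part 3, $\Delta\geq0$ and $\delta s$ is orthogonal to the kernel of $\Delta$. If this kernel contained some $w\neq0$, then \eqref{eq:shift} would be a positive constant independent of $t$. However, $W_{tw}$ is generated by a nonzero quadrature, whose spectrum is absolutely continuous, so $\psi_{t}\to0$ weakly by the Riemann--Lebesgue lemma. This contradicts compactness, and therefore $\Delta>0$.

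Finiteness of $Q_{\alpha}$ or $\widetilde{Q}_{\alpha}$ makes the operator in \eqref{eq:petz-op} or \eqref{eq:sand-op}, respectively, compact. The preceding paragraph, applied to the two states on the right-hand side of that equation, gives necessity in parts 1 and 2. Sufficiency is contained in Theorems~\ref{thm:petz} and~\ref{thm:sand}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The formulas of Ref.~\onlinecite{SLW18} for faithful Gaussian states are a trace, a trace of a power, and a norm of the operator in \eqref{eq:main}. Because $G_{\sigma}$ and $G_{\sigma}^{-1}$ are superpositions of exponentials with the same Gaussian weight, one calculation identifies this operator for both signs. For $\alpha>1$, the covariance inequality is precisely the condition under which the Gaussian integral converges. We have not considered states that are not faithful, nor evaluated $D_{\max}$ in the finite boundary cases where $V_{\sigma}-V_{\rho}$ is singular.

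\end{document}
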